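# The Price of Diagonal Covariances in Light Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

The LightSB solver models a Schrödinger potential by a mixture of $K$ Gaussians. It uses diagonal covariances, on the grounds that even scalar ones are universal. We ask how many components richer covariances would save on a given smooth transport problem in $\mathbb R^D$ with small noise $\epsilon$. For a typical $C^4$ Brenier potential, the least number of full-covariance components that reaches KL error $\delta$ is

$$K=(\epsilon\delta)^{-(D/2-m/3)+o(1)}.$$

The integer $m$ measures the contact between the potential and the quadratics below it. It is limited by the dimension of linear spaces on a cubic hypersurface. In every dimension we find the largest $m$ that survives perturbation of the problem. It is $0$ for scalar covariances, about $(6D)^{1/3}$ for diagonal ones and about $(6D)^{1/2}$ for full ones, and each resulting exponent is attained. The savings are this small because the Schrödinger structure ties the mixture weights to the components. With untied weights, $O((\epsilon\delta)^{-D/4})$ components suffice.

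## 1 Introduction

Korotin, Gushchin and Burnaev (2024) showed that the Schrödinger Bridge (SB) problem, or equivalently Entropic Optimal Transport (EOT), can be solved without neural networks. Their LightSB solver represents the adjusted Schrödinger potential by a Gaussian mixture, which gives closed forms for the plan and the drift. They implement it with diagonal covariances and justify this choice by a universal approximation theorem for scalar ones.

Universality does not say what the restriction costs, and one might expect the cost to be large. A full-covariance component can reproduce the Jacobian of the transport map. It should therefore be accurate on a ball of radius $\epsilon^{1/4}$, against $\epsilon^{1/2}$ for a scalar component, which would replace $K$ by $\sqrt K$. We show that this expectation is false and compute the true saving. Our **main contributions** are:

1. We attach an integer $m$, the *contact index*, to a transport problem and a covariance class (§3.1). For full covariances and typical problems, the exponent of $K$ is exactly $D/2-m/3$ (§3.2).
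2. For scalar, diagonal and full covariances, we find the best exponent attainable on an open set of problems, in every dimension. We also find the largest typical loss from using diagonal covariances (§3.3).
3. We show that the same components reach the exponent $D/4$ once their weights are freed (§3.4).

All proofs are in Appendix A.

## 2 Background: Light Schrödinger Bridges

We write $B$ for the closed unit ball of $\mathbb R^D$, $B^\circ$ for its interior, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. We put $w_U=\Pi_Uw$. For symmetric tensors, $A[w^2]=A[w,w]$ and $\Gamma[w^3]=\Gamma[w,w,w]$.

**EOT and SB.** The EOT plan $\pi^*$ is the coupling of $p_0$ and $p_1$ that minimizes

$$\int\tfrac12|x-y|^2\,d\pi+\epsilon\,\mathrm{KL}(\pi\|p_0\times p_1).\tag{1}$$

The SB joins the endpoints drawn from $\pi^*$ by Brownian bridges.

**The LightSB parameterization.** Take the potential $v_\theta(y)=\sum_{k\le K}\alpha_k\mathcal N(y|r_k,\epsilon S_k)$ with $\alpha_k>0$ and $S_k\succ0$. Put $q_k(x)=\frac12S_k[x^2]+\langle r_k,x\rangle+\epsilon\log\alpha_k$. By Korotin et al. (2024, Prop. 3.2), the resulting plan is $p_0(x)\pi_\theta(y|x)$, where

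$$\pi_\theta(y|x)=\sum_{k=1}^Kg_k(x)\,\mathcal N\big(y\,|\,\nabla q_k(x),\epsilon S_k\big),\qquad g_k(x)=\frac{e^{q_k(x)/\epsilon}}{\sum_je^{q_j(x)/\epsilon}}.\tag{2}$$

A model is thus a list of strictly convex quadratics. The error $\mathrm{KL}(\pi^*\|\pi_\theta)$ equals the KL error of the bridge on path space (their Prop. 3.3).

**Approximation setup.** Fix a continuous density $p_0$ that is positive exactly on $B^\circ$ and has finite Fisher information, e.g. $p_0\propto(1-|x|^2)_+^2$. We index targets by their Brenier potentials:

$$\Phi=\{\varphi\in C^4(B):\nabla^2\varphi\succ0\text{ on }B\},\qquad T=\nabla\varphi,\qquad p_1=T_\#p_0 .$$

> Let $\mathcal S$ be the space of scalar, diagonal or all symmetric matrices. We denote by $K_{\mathcal S}$ the least $K$ for which a model (2) with all $S_k\in\mathcal S$ has $\mathrm{KL}(\pi^*\|\pi_\theta)\le\delta$. We fix $\varphi$ and any $\delta_0>0$, and study $K_{\mathcal S}$ as $\lambda:=\epsilon\delta\to0$ with $\delta\ge\delta_0$.

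This regime includes every fixed accuracy $\delta$. Constants $c,C>0$ may depend on $\varphi,p_0,\delta_0$ and may change between lines.

**Typical problems.** A Borel set $\mathcal I\subset C^4(B)$ is *prevalent* if some random function $W$ with compactly supported law satisfies $\mathbb P(\varphi+W\in\mathcal I)=1$ for every $\varphi$. Prevalent sets are dense (Hunt, Sauer and Yorke, 1992). A property holds for *almost every* $\varphi\in\Phi$ if it holds on $\Phi\cap\mathcal I$ for a prevalent $\mathcal I$. It is *typical* if it holds for almost every $\varphi$ in an open dense subset of $\Phi$.

## 3 Counting the Components

We define the contact index in §3.1, relate it to $K_{\mathcal S}$ in §3.2, and find its possible values in §3.3. In §3.4 we compare with free weights.

### 3.1 The Contact Index

In (2), the same quadratic $q_k$ determines both where a component sends $x$ and where it has weight. A quadratic that rises above $\varphi$ anywhere takes weight away from the components needed there. Useful components must therefore lie almost below $\varphi$ on all of $B$.

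For $z\in B^\circ$, let $H_z=\nabla^2\varphi(z)$ and

$$q_{z,S}(z+w)=\varphi(z)+\langle Tz,w\rangle+\tfrac12S[w^2].$$

We say that $S\succeq0$ *supports* $\varphi$ at $z$ if $q_{z,S}\le\varphi$ on $B$. Then $H_z-S\succeq0$, and we call $V=\ker(H_z-S)$ the *contact space*. The **contact index** is

$$m_{\mathcal S}(\varphi)=\min_{z\in B^\circ}\ \max\{\dim\ker(H_z-S):\ S\in\mathcal S\text{ supports }\varphi\text{ at }z\}.$$

Restricting $\varphi-q_{z,S}\ge0$ to lines through $z$ gives

$$\nabla^3\varphi(z)[v^3]=0\quad\text{and}\quad\nabla^4\varphi(z)[v^4]\ge0\qquad\text{for all }v\in V.\tag{3}$$

So a component can match the Jacobian of $T$ only on a subspace where a cubic form vanishes.

We also need a quantitative version. The potential has **regular contact of dimension $m$** in $\mathcal S$ if there is $c>0$ with the following property. At each $z\in B^\circ$, some $S\in\mathcal S$ with $S\succeq cI$ has an $m$-dimensional contact space $V$ such that, with $U=V^\perp$:

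- **(R1)** $(\varphi-q_{z,S})(z+w)\ge c(|w_U|^2+|w|^4)$ whenever $z+w\in B$.
- **(R2)** The restriction map from $\mathcal S$ to quadratic forms on $V$ has a linear right inverse of norm at most $1/c$.

Every $\varphi\in\Phi$ has regular contact of dimension $0$, with $S$ a small multiple of $I$.

### 3.2 The Exponent

Heuristically, a component is useful where $|\nabla q_k-T|\lesssim\sqrt\lambda$. This region has width $\lambda^{1/2}$ across $V$ and, by (3), length $\lambda^{1/6}$ along $V$. Its volume is $\lambda^{\gamma(m)}$, where

$$\gamma(m)=\frac D2-\frac m3 .$$

**Theorem 3.1 (Lower bound).** *Let $m=m_{\mathcal S}(\varphi)$.*

*(a) For every $\varphi\in\Phi$ and small $\lambda$, $\ K_{\mathcal S}\ge c\,(\lambda\log(1/\lambda))^{-(D-m)/2}$.*

*(b) For almost every $\varphi\in\Phi$, $\ K_{\mathcal S}\ge\lambda^{-\gamma(m)+o(1)}$.*

No bounds on the weights, means or covariances are assumed. Part (b) cannot hold for all $\varphi$, since one full-covariance component suffices when $T$ is affine (by Lemma A.1).

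**Theorem 3.2 (Upper bound).** *If $\varphi$ has regular contact of dimension $m$ in $\mathcal S$, then $K_{\mathcal S}\le C\lambda^{-\gamma(m)}$ for small $\lambda$. In particular, $K_{\mathcal S}\le C\lambda^{-D/2}$ for every $\varphi\in\Phi$.*

Covering $B$ by the regions above does not prove this. Along its region, $q_k$ falls below $\varphi$ by about $\lambda^{2/3}\gg\epsilon$, so the weights in (2) could select a wrong component. We arrange the components in $(D-m)$-parameter families within which the weights select a correct one. The contact spaces need not vary continuously with $z$.

For full covariances, regularity is automatic on an open dense set, and the two bounds meet.

**Theorem 3.3 (Exact exponent).** *For typical $\varphi\in\Phi$,*

$$K_{\rm full}=(\epsilon\delta)^{-\left(D/2-m_{\rm full}(\varphi)/3\right)+o(1)} .$$

### 3.3 Scalar, Diagonal and Full Covariances

Let $n_2(m)=\binom{m+1}2$ and $n_3(m)=\binom{m+2}3$ be the dimensions of the spaces of quadratic and cubic forms in $m$ variables. Define $m^*_{\rm scalar}=0$ and

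$$m^*_{\rm diag}=\max\{m\ge0:\ n_2(m)+n_3(m)\le D\},\qquad m^*_{\rm full}=\max\{m\ge0:\ n_3(m)\le m(D-m)\}.$$

As $D\to\infty$, we have $m^*_{\rm diag}\sim(6D)^{1/3}$ and $m^*_{\rm full}\sim(6D)^{1/2}$.

**Theorem 3.4 (Stable values of the index).**

*(a) There is a nonzero polynomial such that $m_{\mathcal S}(\varphi)\le m^*_{\mathcal S}$ whenever it is nonzero at $(\nabla^2\varphi(z),\nabla^3\varphi(z))$ for some $z\in B^\circ$. In particular, this bound holds on an open dense subset of $\Phi$.*

*(b) For each $0\le m\le m^*_{\mathcal S}$, there is a nonempty open subset of $\Phi$ on which $m_{\mathcal S}(\varphi)=m$ and $\varphi$ has regular contact of dimension $m$ in $\mathcal S$.*

*(c) For full covariances, this open set can be chosen so that $m_{\rm diag}(\varphi)=0$ on it.*

Every nonempty open set contains typical potentials. Theorems 3.1, 3.2 and 3.4 therefore answer our question.

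**Corollary 3.5 (The price of restricted covariances).** *The least $\gamma$ such that $K_{\mathcal S}\le\lambda^{-\gamma+o(1)}$ on some nonempty open subset of $\Phi$ is $D/2-m^*_{\mathcal S}/3$. Moreover, typical potentials satisfy*

$$K_{\rm diag}/K_{\rm full}\le(\epsilon\delta)^{-m^*_{\rm full}/3+o(1)},$$

*and the reverse inequality holds on a nonempty open set.*

### 3.4 Untying the Weights

**Proposition 3.6 (Free weights).** *Replace the $g_k$ in (2) by the indicators of a Voronoi partition of $B$. Then, for every $\varphi\in\Phi$, KL error $\delta$ is reached with $C\lambda^{-D/4}$ full-covariance components.*

Since $m^*_{\rm full}\le D/2$, this beats the typical LightSB exponent in every dimension. For large $D$, tying the weights nearly squares the number of components. The untied plan is in general no longer an EOT plan between its own marginals.

## 4 Related Work

**Theory of light solvers.** The universality theorem of Korotin et al. (2024) gives no rate. The closest later result is by Huang (2026, Thm. 2). For Gaussian-mixture marginals and fixed $\epsilon$, it gives error $O(K^{-1/D}\log^2K)$ with scalar covariances. It gives no lower bound and does not compare covariance classes. Puchkin et al. (2025) bound the statistical error and leave approximation aside. Patarusau et al. (2026) approximate log-potentials by neural networks.

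**Maxima of quadratics.** Building on Gruber's work on polytopes, Gaubert, McEneaney and Qu (2011) proved the sharp rate $K^{-2/D}$ for approximation by a maximum of quadratics with one prescribed Hessian, strictly below that of the target. This corresponds to index $0$. The smaller exponents found here arise because the Hessians vary. Taghvaei and Jalali (2019) considered maxima of general quadratics as transport potentials.

**Borrowed tools.** We use the small-noise bound on the EOT cost of Chizat et al. (2020), who build on Conforti and Tamanini (2021). The Gaussian picture of $\pi^*$ behind Lemma A.1 is that of Pal (2024). The inequality defining $m^*_{\rm full}$ is the classical condition for a generic cubic to contain a linear space (Debarre and Manivel, 1998). Without its cubic term, the inequality defining $m^*_{\rm diag}$ is Ledermann's (1937) bound in factor analysis. Lemma A.2 adapts the local nondeterminism method of Berman (1973), which Galeati and Gubinelli (2020) combined with prevalence. Proposition 3.6 is a small-noise version of the $K^{-4/D}$ rate for mixtures of experts (Jiang and Tanner, 1999).

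## 5 Illustrations

### 5.1 A Two-dimensional Example

Let $\varphi(x)=\frac12|x|^2+\rho x_1|x|^2+\kappa\rho^2|x|^4$, with $\kappa$ fixed and $\rho>0$ small. By (3), the only possible nonzero contact space at $z=0$ is the $x_2$-axis. It requires $H_0-S=\mathrm{diag}(a,0)$ with $0\le a\le1$. The leading part of $\varphi-q_{0,S}$ is then

$$\tfrac a2x_1^2+\rho x_1x_2^2+\kappa\rho^2x_2^4 .$$

If $\kappa<1/2$, this is negative on the parabola $x_1=-\rho x_2^2$. The index is $0$, and all three classes need $\lambda^{-1+o(1)}$ components.

If $\kappa>1/2$, it is positive definite in $(x_1,x_2^2)$ for $1/(2\kappa)<a<1$. Stages 2 and 3 of §A.6, run with this $a$, give regular contact of dimension $1$. Typical nearby potentials then have $K_{\rm full}=\lambda^{-2/3+o(1)}$.

### 5.2 Higher Dimensions

| $D$ | 1 | 2 | 4 | 16 | 512 |
|---|---|---|---|---|---|
| Scalar | 1/2 | 1 | 2 | 8 | 256 |
| Diagonal | 1/2 | 2/3 | 5/3 | 7 | 252 |
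| Full | 1/2 | 2/3 | 4/3 | 6 | 239 |
| Full, free weights (upper bound) | 1/4 | 1/2 | 1 | 4 | 128 |

*Table 1: The best exponent attainable on an open set of problems.*

The diagonal and full rows first differ at $D=4$. There, a two-dimensional contact space is one of the 27 lines on the projective cubic surface $\nabla^3\varphi(z)[v^3]=0$, when that surface is smooth.

## 6 Discussion

**Potential impact.** Full covariances use about $D^2/2$ parameters per component, yet typically lower the exponent $D/2$ by only $O(\sqrt D)$. This gives quantitative support to the diagonal choice in high dimension. In low dimension the relative gain can be substantial. Affine test problems are misleading here, because their cubic form vanishes. The lower bounds concern the family (2), so no change of training objective can avoid them. Limitations are listed in Appendix B.

## A Proofs

### A.1 Two Facts about the True Plan

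Let $(X,Y)\sim\pi^*$ and $Z(x)=\det(2\pi\epsilon H_x)^{1/2}$. We write $\operatorname{ent}$ for differential entropy. For $x,x'\in B$ and $y=Tx'$, put $\Delta(x,y)=\varphi(x)-\varphi(x')-\langle y,x-x'\rangle$. Since $T$ is bi-Lipschitz, Taylor's formula gives

$$\Delta(x,y)\ge c|y-Tx|^2,\qquad\Delta(x,y)=\tfrac12H_x^{-1}[(y-Tx)^2]+O(|y-Tx|^3).\tag{4}$$

We use the following result of Chizat et al. (2020; eq. (4) evaluated on the Wasserstein geodesic, and Prop. 1). Let $p_0,p_1$ be bounded, compactly supported densities, where $p_0$ has finite Fisher information. Suppose the Hessian of the Brenier potential is Lipschitz, bounded and uniformly positive. Then the minimum of (1) is at most

$$\tfrac12W_2^2(p_0,p_1)-\tfrac{D\epsilon}2\log(2\pi\epsilon)+\tfrac\epsilon2(\operatorname{ent}p_0+\operatorname{ent}p_1)+C\epsilon^2 .$$

Call a function *separable* if it has the form $a(x)+b(y)$. Such a function has the same mean at $(X,Y)$ and at $(X,TX)$. As $\frac12|x-y|^2-\Delta$ is separable, the minimum of (1) equals

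$$\tfrac12W_2^2+\mathbb E\Delta+\epsilon\big(\operatorname{ent}p_1-\operatorname{ent}(Y|X)\big).$$

Also $\operatorname{ent}p_1-\operatorname{ent}p_0=\mathbb E\log\det H_X$. The cited bound therefore reads

$$\epsilon^{-1}\mathbb E\Delta(X,Y)-\operatorname{ent}(Y|X)+\mathbb E\log Z(X)\le C\epsilon.\tag{5}$$

**Lemma A.1.** *(a) Every model (2) satisfies $\mathrm{KL}(\pi^*\|\pi_\theta)\le-\mathbb E\log\big(Z(X)\pi_\theta(TX|X)\big)+C\epsilon$.*

*(b) $\mathbb E|Y-TX|^2=O(\epsilon)$ and $\mathbb E|Y-TX|^3=o(\epsilon)$.*

*Proof.* (a) The divergence equals $-\operatorname{ent}(Y|X)-\mathbb E\log\pi_\theta(Y|X)$. Since $\pi_\theta(y|x)\propto e^{\langle x,y\rangle/\epsilon}v_\theta(y)$, the function $\log\pi_\theta(y|x)+\Delta/\epsilon$ is separable. Hence $-\mathbb E\log\pi_\theta(Y|X)=\mathbb E\Delta/\epsilon-\mathbb E\log\pi_\theta(TX|X)$. Now apply (5).

(b) For $j=2,3$, let $\Delta_j=\Delta-c|y-Tx|^j$, with $c$ so small that $\Delta_j\ge\Delta/2$ on $B\times T(B)$. Gibbs' inequality gives

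$$\operatorname{ent}(Y|X)\le\epsilon^{-1}\mathbb E\Delta_j+\mathbb E\log\int_{T(B)}e^{-\Delta_j(X,y)/\epsilon}dy .$$

Substitute $y=TX+\sqrt\epsilon s$ and use (4). Uniformly in $X$, the integral is at most $CZ(X)$ for $j=2$, and at most $(1+o(1))Z(X)$ for $j=3$. Adding (5) finishes the proof. ∎

### A.2 How Much Volume One Component Can Serve

Fix $J\subset\{1,\dots,D\}$ with $|J|=D-m$, a closed axis-parallel cube $Q\subset B^\circ$ with rational vertices, and a rational $c_0>0$. Call a quadratic $q$ *admissible* if its nonconstant coefficients are bounded by $1/c_0$ and $\nabla^2_{JJ}(\varphi-q)\succeq c_0I$ on $Q$. Put

$$\mathcal E_\eta(q)=\{x\in Q:|\nabla\varphi(x)-\nabla q(x)|\le\eta\},\qquad\omega(\eta)=\sup_{q\text{ admissible}}|\mathcal E_\eta(q)|,$$

with $\sup\emptyset=0$.

**Lemma A.2.** *(a) For every $\varphi$, $\ \omega(\eta)=O(\eta^{D-m})$.*

*(b) For almost every $\varphi$ and all $(J,Q,c_0)$, $\ \omega(\eta)\le\eta^{D-2m/3-o(1)}$ as $\eta\to0$.*

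*Proof.* Write $x=(u,v)$ with $u=x_J$, and $f=\varphi-q$. Let $u(v)$ minimize $f(\cdot,v)$ over the slice of $Q$. For $(u,v)\in\mathcal E_\eta(q)$, strong convexity and first-order optimality give $c_0|u-u(v)|^2\le\langle\nabla_uf(u,v),u-u(v)\rangle$. Hence

$$|u-u(v)|\le\eta/c_0,\tag{6}$$

which proves (a). We prove (b) in three stages.

**Stage 1: a random perturbation.** Let $\chi$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $W(x)=\sum_{i\le D}W_i(x_i)$, where $W_i(0)=0$ and

$$W_i'(t)=\sum_{j\ge1}j^{-2}2^{-3j}\sum_{l\in\mathbb Z}\zeta_{ijl}\,\chi(2^jt-l).$$

The $\zeta_{ijl}$ are independent and uniform on $[-1,1]$. The series converges in $C^3$ uniformly in $\zeta$, so the law of $W$ has compact support in $C^4(B)$.

Fix $b>3$ and distinct $t_1,\dots,t_n\in[-1,1]$. Put $d_1=1$ and $d_s=\min_{r<s}|t_s-t_r|$. We claim that for all real $a_1,\dots,a_n$,

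$$\mathbb P\big(|W_i'(t_s)-a_s|\le\eta\text{ for all }s\big)\le\prod_{s=1}^n\min(1,C_b\,\eta\,d_s^{-b}).\tag{7}$$

For each $s$, select a bump with $d_s/8<2^{-j}\le d_s/4$ and $|2^jt_s-l|\le\frac12$. It equals $1$ at $t_s$ and vanishes at $t_1,\dots,t_{s-1}$, so the selected bumps are distinct. Condition on all other coefficients. Then $W_i'(t_s)$ depends only on the first $s$ selected coefficients, and its slope in the $s$-th is $j^{-2}2^{-3j}\ge c_bd_s^b$. Successive conditioning gives (7).

Integrating in the order $t_n,\dots,t_1$ shows that the right side of (7) has integral at most $C_{n,b}\,\eta^{n/b}$ over $[-1,1]^n$.

**Stage 2: one quadratic.** Fix $\varphi\in C^4(B)$ and $q$, and consider the potential $\varphi+W$. Condition on $(W_i)_{i\in J}$. The other $W_i$ depend only on $v$, so this determines both the admissibility of $q$ and the map $u(\cdot)$.

Suppose $q$ is admissible, and put $a_i(v)=\partial_i(q-\varphi)(u(v),v)$. By (6), $|\mathcal E_\eta(q)|\le C\eta^{D-m}|F|$, where

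$$F=\{v:\ |W_i'(v_i)-a_i(v)|\le C\eta\text{ for all }i\notin J\}.$$

Write $|F|^n$ as an integral over $n$ points, and apply (7) independently in each of the $m$ coordinates. This gives $\mathbb E|F|^n\le C_{n,b}\,\eta^{nm/b}$. By Markov's inequality, for every $\sigma>0$,

$$\mathbb P\big(q\text{ is admissible and }|\mathcal E_\eta(q)|>\eta^{D-m+m/b-\sigma}\big)\le C_{n,b}\,\eta^{n\sigma}.$$

**Stage 3: all quadratics.** Take a deterministic $\eta$-net of the coefficient box, of size $O(\eta^{-D(D+3)/2})$. For small $\eta$, each admissible $q$ has a neighbour $q'$ in the net that is admissible with $c_0/2$ and satisfies $\mathcal E_\eta(q)\subset\mathcal E_{C\eta}(q')$.

Choose $n$ with $n\sigma>D(D+3)/2$. A union bound, Borel–Cantelli along dyadic $\eta$, and monotonicity give $\omega(\eta)=O(\eta^{D-m+m/b-\sigma})$ almost surely. Intersect these events over the countably many $(J,Q,c_0)$, and over sequences $b\downarrow3$ and $\sigma\downarrow0$.

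The resulting set of potentials is Borel. Indeed, $\omega(\eta)$ is upper semicontinuous in $\varphi$, by compactness of the coefficient box and the reverse Fatou lemma. ∎

### A.3 Proof of Theorem 3.1

Let a model with $K$ components have error at most $\delta$. We may assume $K\le\lambda^{-D}$. All estimates below are uniform over such models.

**Stage 1: most points are served by one component.** Put $t=\log(1/\lambda)$. Let $G$ be the set of $x\in B^\circ$ with

$$\mathrm{KL}\big(\pi^*(\cdot|x)\|\pi_\theta(\cdot|x)\big)\le t\delta,\qquad\mathbb E\big[|Y-Tx|^2\,\big|\,X=x\big]\le t\lambda .$$

Markov's inequality and Lemma A.1(b) give $p_0(G)\ge1-C/t$. Since $p_0>0$ on $B^\circ$, we get $|B\setminus G|\to0$. In particular, $G$ is $o(1)$-dense in $B$.

For $x\in G$, the ball of radius $\sqrt{2t\lambda}$ around $Tx$ has $\pi^*(\cdot|x)$-mass at least $\frac12$. By data processing, its $\pi_\theta(\cdot|x)$-mass is at least $e^{-2t\delta}/4$. So for some $k=k(x)$, both $g_k(x)$ and the mass of this ball under the $k$-th Gaussian are at least $\mu=e^{-2t\delta}/(4K)$. Note that $\epsilon\log(1/\mu)\le Ct\lambda$.

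Let $\psi=\max_jq_j$ and $\ell=C\sqrt{t\lambda}$. The bound on $g_k$ and the one-dimensional Gaussian tail bound give, for all $\xi\in\mathbb R^D$,

$$q_k(x)\ge\psi(x)-\ell^2,\qquad|\langle\xi,Tx-\nabla q_k(x)\rangle|\le\ell\big(|\xi|+S_k[\xi^2]^{1/2}\big).\tag{8}$$

**Stage 2: these components almost support $\varphi$.** Take $x\in G$, $x'\in B$ and $\xi=x'-x$. From (8) and $\sqrt s\le(1+s)/2$,

$$\psi(x')\ge q_{k(x)}(x')\ge\psi(x)+\langle Tx,\xi\rangle+\tfrac{1-\ell}2S_{k(x)}[\xi^2]-4\ell.\tag{9}$$

In particular, $(\psi-\varphi)(x')-(\psi-\varphi)(x)\ge-C|\xi|^2-4\ell$.

Fix $n$. For small $\lambda$, any two points of $G$ are joined by a chain of $n$ steps in $G$, each of length at most $4/n$. Summing along the chain bounds the oscillation of $\psi-\varphi$ on $G$ by $C/n+4n\ell$. As $n$ is arbitrary, the oscillation tends to $0$. Then (9) becomes

$$\varphi(x')\ge q_{x,(1-\ell)S_{k(x)}}(x')-o(1)\qquad(x,x'\in G).\tag{10}$$

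Integrate this over $x'\in G$. Since $\int_G\xi\xi^\top dx'\succeq cI$, we obtain $\|S_{k(x)}\|\le C$. By (8), it follows that $|Tx-\nabla q_{k(x)}(x)|\le C\ell$ and $|r_{k(x)}|\le C$.

**Stage 3: counting.** Let $z$ attain the minimum that defines $m=m_{\mathcal S}(\varphi)$. We claim that there are a rational cube $Q$ around $z$ and a rational $c_0>0$ with the following property. For small $\lambda$ and every $x\in G\cap Q$, the quadratic $q_{k(x)}$ is admissible for some $J$ of size $D-m$.

For $m=D$ this is clear from Stage 2. For $m<D$, suppose it fails, and take counterexamples with $\lambda\to0$, $c_0\to0$ and $Q$ shrinking to $z$. Along a subsequence, $S_{k(x)}\to S\in\mathcal S$. By (10), $S$ supports $\varphi$ at $z$, so $H_z-S$ is positive semidefinite of rank at least $D-m$. It therefore has a positive definite principal submatrix of order $D-m$. By continuity, the late counterexamples are admissible, a contradiction.

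Thus $G\cap Q$ is covered by at most $K$ sets $\mathcal E_{C\ell}(q)$ with admissible $q$. Hence $|Q|/2\le K\max_J\omega(C\ell)$. Both parts of the theorem follow from Lemma A.2. ∎

### A.4 Proof of Theorem 3.2

Extend $\varphi$ to a compactly supported $C^4$ function on $\mathbb R^D$. For $z\in B^\circ$, take $S,V,U$ from the definition of regular contact. Put $A=H_z-S$ and $\Gamma=\nabla^3\varphi(z)$. By (3) and polarization, $\Gamma$ vanishes on $V\times V\times V$.

Write $\varphi(z+w)=P(w)+R(w)$, where $P$ is the cubic Taylor polynomial. Then $|R(w)|\le C|w|^4$ and $|\nabla R(w)|\le C|w|^3$. All estimates below are uniform in $z$.

**Stage 1: (R1) holds slightly beyond $B$.** Let $f_0(w)=(\varphi-q_{z,S})(z+w)$. For $a\in U$ and $b\in V$ tending to $0$,

$$f_0(a+b)=\tfrac12A[a^2]+\tfrac12\Gamma[a,b,b]+\tfrac1{24}\nabla^4\varphi(z)[b^4]+o(|a|^2+|b|^4).$$

Apply (R1) at $s^2a+sb$ and let $s\to0$. This shows that the three explicit terms sum to at least $c(|a|^2+|b|^4)$. In particular, $A|_U\succeq cI$.

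So (R1) holds with a smaller constant for all $|w|\le r_0$, where $r_0>0$ is independent of $z$. For $|w|\ge r_0$ we use the uniform Lipschitz bound on $f_0$. Altogether, (R1) holds with a smaller constant whenever $z+w$ is within some fixed distance $r_1>0$ of $B$.

**Stage 2: a family of quadratics.** By (R2), there is a linear map $E:U\to\mathcal S$ of bounded norm such that $N(u):=\Gamma[u,\cdot,\cdot]-E(u)$ vanishes on $V\times V$. For $u\in U$, write $d=w-u$ and define

$$q^{z,u}(z+w)=P(u)+\langle\nabla P(u),d\rangle+\tfrac12(S+E(u))[d^2]-\Lambda|u|^4 .$$

For small $u$, its Hessian is a positive definite element of $\mathcal S$. The gap $f(u,w)=(\varphi-q^{z,u})(z+w)$ equals

$$f(u,w)=\tfrac12(A+N(u))[d^2]+\tfrac16\Gamma[d^3]+R(w)+\Lambda|u|^4.\tag{11}$$

Equivalently, $f=f_0(d)+\frac12N(u)[d^2]+R(w)-R(d)+\Lambda|u|^4$. For $z+w\in B$ and $|u|\le r_1$, Stage 1 gives

$$f\ge c(|d_U|^2+|d|^4)-C|u||d_U||d|-C|u|(|d|^3+|u|^3)+\Lambda|u|^4 .$$

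By Young's inequality, we can fix $\Lambda$ so large that, for some $c_1>0$,

$$f(u,w)\ge c_1|w|^4.\tag{12}$$

**Stage 3: the mixture.** Let $\eta=\tau\sqrt\epsilon$ and $h=\eta^{1/3}$. In Stage 5 we choose $\tau$ with $\tau^2\asymp\delta$, so that $\eta^2\asymp\lambda$. Let $z$ run over an $h$-net of $B$ consisting of $O(h^{-D})$ interior points. For each $z$, let $u$ run over the points of a cubic lattice of mesh $\eta$ in $U$ with $|u|\le2Lh$. The number of components $q^{z,u}$ is

$$K\le Ch^{-D}(h/\eta)^{D-m}=C\eta^{-(D-2m/3)}\le C\lambda^{-\gamma(m)}.$$

We now choose the constant $L\ge1$. Fix $x\in B$. Take $z$ with $|x-z|\le h$ and the lattice point $u$ nearest to $(x-z)_U$. Then $|d_U|\le C\eta$, and (11) gives $f\le C_1h^4$, with $C_1$ independent of $L$. Choose $L$ so that $c_1L^4\ge C_1+1$.

By (12), the families with $|x-z|>Lh$ have total weight at $x$ at most $Ke^{-h^4/\epsilon}=Ke^{-\tau^2/h^2}=o(1)$.

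**Stage 4: the weights select accurate components.** Consider a family for which $w=x-z$ has $|w|\le Lh$. On $|u|\le2Lh$, formula (11) gives

$$\nabla_u^2f=A|_U+O(h),\qquad\nabla_u\nabla_wf=-A+O(h),\qquad\nabla_uf(w_U,w)=O(h^2).$$

Hence $f(\cdot,w)$ has an interior minimizer $u^*=w_U+O(h^2)$. At $u^*$ we have $|d|=O(h)$ and $|d_U|=O(h^2)$. The key estimate is

$$\nabla_wf(u^*,w)=O(h^3).\tag{13}$$

For a unit vector $e\in V$, the derivative in $w$ along $e$ is

$$N(u^*)[e,d]+\tfrac12\Gamma[e,d,d]+\partial_eR(w).$$

For a unit vector $e\in U$, we have $\nabla_uf(u^*,w)=0$, so we may compute the derivative by moving $u$ and $w$ together along $e$. This keeps $d$ fixed and gives

$$\tfrac12N(e)[d^2]+\partial_eR(w)+4\Lambda|u^*|^2\langle u^*,e\rangle .$$

Both expressions are $O(h|d_U|+h^3)$, because $N(\cdot)$ and $\Gamma$ vanish on $V$. This proves (13).

**Stage 5: the error.** Note that $\nabla_wf=Tx-\nabla q^{z,u}(x)$. Substitute $u=u^*+\sqrt\epsilon s$. Normalize the weights within the family of Stage 4. By that stage, its density at $y=Tx$ is $\epsilon^{-D/2}\mathcal R$, where

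$$\mathcal R=\frac{\sum_se^{-\frac12A[s^2]+O(h|s|^2)}\ \mathcal N\big(As+O(\tau+h|s|)\,\big|\,0,\,S+O(h)\big)}{\sum_se^{-\frac12A[s^2]+O(h|s|^2)}} .$$

Here $s$ runs over a subset of a shifted lattice of mesh $\tau$ in $U$. This subset contains all the lattice points with $|s|\le\tau/(2h^2)$. By Stage 3, $\epsilon^{D/2}\pi_\theta(Tx|x)\ge(1-o(1))\min\mathcal R$, where the minimum is over these families.

As $\tau,h\to0$, the two sums, multiplied by $\tau^{D-m}$, are Riemann sums dominated by a fixed Gaussian. Moreover, $A|_U$ and $S$ range over compact sets of positive definite matrices. So, uniformly,

$$\mathcal R=\mathbb E_{s\sim\mathcal N(0,(A|_U)^{-1})}\,\mathcal N(As|0,S)+o(1)=\mathcal N(0|0,S+A)+o(1).$$

The main term is $\det(2\pi H_z)^{-1/2}$, and $H_z=H_x+O(h)$. By Lemma A.1(a), some fixed $\tau_0>0$ therefore gives error at most $\delta_0$ for all small $h$.

For $\tau\ge1$ and small $h$, the denominator of $\mathcal R$ is at most $C$, and the numerator has a term with $|s|\le\sqrt D\,\tau$. Hence $\mathcal R\ge e^{-C\tau^2}$, and Lemma A.1(a) bounds the error by $C_2\tau^2$.

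Take $\tau=\sqrt{\delta/C_2}$ if $\delta\ge C_2$, and $\tau=\tau_0$ otherwise. In both cases $\tau^2\asymp\delta$ and the error is at most $\delta$. ∎

### A.5 Proof of Theorem 3.3

Suppose $\varphi_n\to\varphi$ and $S_n$ supports $\varphi_n$ at $z$. The $S_n$ are bounded, every limit point supports $\varphi$ at $z$, and the kernel dimension cannot drop in the limit. Hence $m_{\rm full}$ is upper semicontinuous. In any nonempty open set, the potentials of least index therefore form an open subset. So $m_{\rm full}$ is locally constant on an open dense set $\mathcal O$.

Let $\varphi\in\mathcal O$ have index $m$. There is $c>0$ such that, for every $z\in B^\circ$, the function

$$\psi_z(x)=\varphi(x)-c|x-z|^2-c|x-z|^4$$

lies in $\Phi$ and has index $m$. Thus some $S'\succeq0$ supports $\psi_z$ at $z$, and $\ker(H_z-2cI-S')$ contains an $m$-dimensional subspace $V$.

Put $U=V^\perp$ and $S=S'+2cI-c\Pi_U\succeq cI$. Then $\ker(H_z-S)=V$, and

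$$(\varphi-q_{z,S})(z+w)\ge\tfrac c2|w_U|^2+c|w|^4 .$$

This is (R1), and (R2) is trivial for full covariances. Now apply Theorems 3.1(b) and 3.2. ∎

### A.6 Proof of Theorem 3.4

**Part (a).** Let $m=m^*_{\mathcal S}+1\le D$. Let $\Sigma$ be the set of pairs $(H,\Gamma)$ such that $(H-S)V=0$ and $\Gamma|_V=0$ for some $S\in\mathcal S$ and some $m$-dimensional $V$. This set is semialgebraic.

The choice of $V$ has $m(D-m)$ parameters. Given $V$, the condition $\Gamma|_V=0$ imposes $n_3(m)$ independent linear equations. Given also $S$, the condition on $H$ imposes $n_2(m)+m(D-m)$ more. Hence

$$\operatorname{codim}\Sigma\ge\max\{n_3(m)-m(D-m),\ n_2(m)+n_3(m)-\dim\mathcal S\}>0 .$$

So a nonzero polynomial vanishes on $\Sigma$. By (3), $m_{\mathcal S}(\varphi)\ge m$ forces $(\nabla^2\varphi(z),\nabla^3\varphi(z))\in\Sigma$ for every $z\in B^\circ$. Nonvanishing at $z=0$ is an open condition, and it can be achieved by adding a small cubic polynomial to $\varphi$.

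**Parts (b) and (c).** For $m\ge1$, the inequalities defining $m^*_{\rm diag}$ and $m^*_{\rm full}$ read

$$m(m+1)(m+5)/6\le D,\qquad m+(m+1)(m+2)/6\le D .$$

They therefore hold for every $m\le m^*_{\mathcal S}$. The second implies $2m\le D$.

**Stage 1: algebra.** We find an $m$-dimensional subspace $V_0$, with $U_0=V_0^\perp$, and a homogeneous quadratic map $\beta:V_0\to U_0$ such that

$$\mathcal S\ni E\ \longmapsto\ \big(\langle Eb,b\rangle,\ \langle Eb,\beta(b)\rangle\big)\tag{14}$$

maps onto all pairs of a quadratic and a cubic form in $b\in V_0$. For $m=0$ there is nothing to prove.

*Full covariances.* Take any $V_0$. The $V_0V_0$ block of $E$ gives every quadratic form. Its $U_0V_0$ block gives every sum $\sum_{j\le D-m}l_j\beta_j$ with linear forms $l_j$. By Hochster and Laksov (1987), the products of $r$ generic quadratic forms in $m$ variables with linear forms span a space of dimension $\min\{rm,n_3(m)\}$. A nonempty Zariski-open set contains real points, and $(D-m)m\ge n_3(m)$. So a suitable real $\beta$ exists.

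*Diagonal covariances.* We parameterize $V_0$ by $b\mapsto(l_1(b),\dots,l_D(b))$, where the $l_i$ are linear forms on $\mathbb R^m$. The image of (14) is spanned by the pairs $(l_i^2,l_i\beta_i)$. The map $\beta=(\beta_i)$ takes values in $U_0$ exactly when $\sum_il_i(b')\beta_i(b)\equiv0$. Fix a small $s>0$ and make these choices.

- Choose $l_1,\dots,l_{n_2(m)}$ whose squares are a basis of the quadratic forms, with $l_i=b_i$ for $i\le m$.
- For the next $n_3(m)$ indices $j$, choose linear forms $k_j$ whose cubes are a basis of the cubic forms. Set $l_j=sk_j$ and $\beta_j=k_j^2$.
- For $i\le m$, set $\beta_i=-s\sum_jk_j(e_i)k_j^2$. Set all remaining $l_i$ and $\beta_i$ to zero.

Then $\sum_il_i(b')\beta_i(b)\equiv0$. The pairs of the first group are $(l_i^2,O(s))$. Those of the second group, divided by $s$, are $(O(s),k_j^3)$. For small $s$, they form a basis.

**Stage 2: stability of the contact space.** Choose $S_0\in\mathcal S$ with $S_0\succ0$, and put $H_0=S_0+\Pi_{U_0}$. Define $\Gamma_0$ by $\Gamma_0[x^3]=\langle x_{U_0},\beta(x_{V_0})\rangle$.

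For $(H,\Gamma,S)$ near $(H_0,\Gamma_0,S_0)$, write $A=H-S$ in blocks along $U_0\oplus V_0$, and let $M=-A_{UU}^{-1}A_{UV}$. Consider the equations

$$A_{VV}+A_{VU}M=0,\qquad\Gamma[(b+Mb)^3]=0\ \text{ for all }b\in V_0 .$$

They hold at the base point. Their derivative in $S$ there is (14), up to the sign of the first entry, so it is onto. The implicit function theorem gives a continuous solution $S(H,\Gamma)\in\mathcal S$ with $S(H_0,\Gamma_0)=S_0$.

For this solution, $V=\ker A$ is the graph of $M$, and $\Gamma$ vanishes on it. Near the base point we also have $A\succeq\frac12I$ on $U=V^\perp$. Condition (R2) holds uniformly there, because surjectivity is an open condition.

**Stage 3: the potential.** Let $C_0=\|\Gamma_0\|+1$ and $\Lambda=2C_0^2+1$, and fix a large $\Lambda'>\Lambda+1$. Put

$$\psi_0(x)=\tfrac12H_0[x^2]+\tfrac16\Gamma_0[x^3]+\Lambda|x_{V_0}|^4-\Lambda'|x_{U_0}|^4 .$$

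Let $\psi$ be any function with $\|\psi-\psi_0\|_{C^4(\rho B)}<\rho$. In this stage, $o(1)$ refers to $\rho\to0$.

At each $z\in\rho B$, Stage 2 supplies $S$ and $V$, with $V$ within $o(1)$ of $V_0$. For $z+w\in\rho B$, Taylor's formula bounds the gap between $\psi$ and its quadratic $q_{z,S}$ from below by

$$\tfrac14|w_U|^2-C_0|w_U||w_V|^2+\Lambda|w_V|^4-o(1)\big(|w_U|^2+|w_V|^4\big).$$

This is at least $(\frac18-o(1))|w_U|^2+(1-o(1))|w_V|^4$. Fix a small $\rho$. The potentials $\varphi(x)=\rho^{-2}\psi(\rho x)$ then form a nonempty open subset of $\Phi$, and each has regular contact of dimension $m$.

By the second part of (3), every vector $v$ in any contact space of $\psi$ satisfies

$$\Lambda'|v_{U_0}|^4\le(\Lambda+1)|v|^4.\tag{15}$$

So contact spaces meet $U_0$ trivially and have dimension at most $m$. This proves (b).

For (c), split $\mathbb R^D=\mathbb R^m\times\mathbb R^m\times\mathbb R^{D-2m}$ and take

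$$V_0=\{(b,b,0)\},\qquad H_0=10\begin{pmatrix}5I&-2I&0\\-2I&I&0\\0&0&I\end{pmatrix}\succ I,\qquad S_0=H_0-\Pi_{U_0}.$$

For $v\in V_0$, the sum of $v_i(H_0v)_i$ over the middle block is $-5|v|^2$. For large $\Lambda'$ and small $\rho$, this sum stays negative when $v\ne0$ satisfies (15) and $H_0$ is replaced by $\nabla^2\psi(z)$.

On the other hand, if $v$ lies in the contact space of a diagonal $S\succeq0$, then $v_i(\nabla^2\psi(z)v)_i=S_{ii}v_i^2\ge0$ for every $i$. Hence $v=0$, and $m_{\rm diag}(\varphi)=0$. ∎

### A.7 Proof of Proposition 3.6

Take an $h$-net of $B$ with $O(h^{-D})$ points. Let $z(x)$ be the net point nearest to $x$. On the Voronoi cell of $z$, use the component $\mathcal N(y\,|\,Tz+H_z(x-z),\epsilon H_z)$, whose mean is $Tx+O(h^2)$. The KL error is

$$-\operatorname{ent}(Y|X)+\mathbb E\log Z(z(X))+\frac1{2\epsilon}\mathbb E\,H_{z(X)}^{-1}\big[(Y-TX+O(h^2))^2\big].$$

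By (4), (5) and Lemma A.1(b), this is at most $o(1)+C(h+h^2/\sqrt\epsilon+h^4/\epsilon)$. Take $h^4=c\lambda$ with $c$ small. The error is then at most $\delta$ for small $\lambda$, and $K=O(\lambda^{-D/4})$. ∎

## B Limitations

1. The results are asymptotic in $\epsilon\delta$ for fixed $D$ and concern approximation only. They do not predict the error of a small trained model in high dimension.
2. The exact coefficient $1/3$ refers to typical $C^4$ potentials. For an individual potential with regular contact of dimension $m=m_{\mathcal S}(\varphi)$, even an analytic one, we only place the exponent between $D/2-m/2$ and $D/2-m/3$.
3. For diagonal covariances, we determine the best exponent on open sets and show that each value $\gamma(m)$ with $m\le m^*_{\rm diag}$ occurs. We do not prove the diagonal analogue of Theorem 3.3 for all typical potentials.
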